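\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\LSE}{LSE}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\title{Tight ReCAB: Gumbel-Softmax\\ Divergence Bounds with Uniform Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference with Gumbel-softmax (Concrete) latent variables requires the Kullback-Leibler divergence (KLD) between two relaxed categorical distributions. The relaxed categorical analytic bound (ReCAB) of Oh, Um and Kang bounds it from above in closed form, but its gap can grow linearly with the number of categories $n$, and its ratio to the KLD is unbounded. We give two upper bounds whose relative error is controlled for all logits and temperatures. The first is an elementary formula with $O(n)$ terms. It is always smaller than ReCAB and is at most $5$ times the KLD. When the prior temperature does not exceed the posterior temperature, the factor is $3/2$, which is sharp. The second is an explicit finite sum with $O(n\log^5(n/\eps))$ terms that lies between the KLD and $1+\eps$ times the KLD, and it also approximates the gradient. We show that no bound which depends on the logits only through the log-softmax term of ReCAB can reach this accuracy.
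\end{abstract}

\section{Introduction}
Generative models often describe attributes such as class or emotion by categorical latent variables. The Gumbel-softmax relaxation \cite{jang,maddison} replaces such a variable by a random point of the simplex, so that the model can be trained by back-propagation. It is a common component of variational autoencoders with discrete or mixed latent spaces \cite{dupont,oh}.

The evidence lower bound of these models contains the Kullback-Leibler divergence (KLD) between a relaxed posterior and a relaxed prior. Sampling this term adds noise, while substituting the categorical KLD may destroy the lower bound. A deterministic upper bound on the KLD avoids both problems. One such bound comes from comparing the Gumbel vectors before the softmax is applied \cite{maddison,paulus}. Oh, Um and Kang \cite{oh} derived another from Jensen's inequality, the relaxed categorical analytic bound (ReCAB), and estimated its additive gap. Neither of these bounds, nor their minimum, is within a constant factor of the KLD. ReCAB exceeds $1/2$ even when the posterior equals the prior.

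In this work, we construct upper bounds with uniform relative error. The \emph{simplex bound} has the same $O(n)$ cost as ReCAB, improves on both earlier bounds, and is within a universal factor of the KLD (Theorem~\ref{thm:simplex}). The \emph{grid bound} reduces the factor to $1+\eps$ at a cost that is nearly linear in $n$, polylogarithmic in $1/\eps$, and independent of the logits and temperatures (Theorem~\ref{thm:grid}). To our knowledge, these are the first upper bounds on this divergence with a uniform multiplicative guarantee.

Section~\ref{sec:pre} fixes notation and recalls the existing bounds. Section~\ref{sec:body} derives the new ones, Section~\ref{sec:ex} gives exact examples, and Section~\ref{sec:conc} concludes. The tightness proofs are in the supplementary material.

\section{Preliminaries}\label{sec:pre}
We first write the KLD in terms of exponential variables and then review the two known analytic bounds. Throughout, $n\ge2$, $H_n=\sum_{j\le n}1/j$, $\gamma$ is Euler's constant, $\psi$ is the digamma function, $\LSE$ is the log-sum-exponential operator, and
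\[
\varphi(x)=x-\log(1+x)\ge0\qquad(x>-1).
\]

\subsection{Relaxed categorical distributions}
Let $g_1,\dots,g_n$ be independent standard Gumbel variables. The relaxed categorical distribution with logit parameter $\alpha\in(0,\infty)^n$ and temperature $\lambda>0$ is the law of $z=\softmax((\log\alpha+g)/\lambda)$. Its density is \cite{jang,maddison}
\[
q(z)=\Gamma(n)\lambda^{n-1}\prod_{k=1}^n\frac{\alpha_kz_k^{-\lambda-1}}{\sum_i\alpha_iz_i^{-\lambda}}.
\]
The posterior $q$ has parameters $(\alpha,\lambda)$ and the prior $p$ has parameters $(a,l)$. We put
\[
r=\frac l\lambda,\quad s=r-1,\quad A_k=\log a_k-r\log\alpha_k,\quad w=\softmax(A),\quad J=-\sum_{k}\log(nw_k).
\]
Note that $J=\sum_k\varphi(nw_k-1)\ge0$.

The variables $E_k=e^{-g_k}$ are standard exponential. The variable $\xi_k=\log E_k$ has mean $-\gamma$ and density $f(x)=\exp(x-e^x)\le e^{-|x|}$. Let $\Sigma=\sum_kE_k$. The vector $U=E/\Sigma$ is uniform on the simplex and independent of $\Sigma$, and $\EE\log\Sigma=\psi(n)=H_{n-1}-\gamma$.

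Under $q$ we have $\alpha_kz_k^{-\lambda}\propto E_k$ and $a_kz_k^{-l}\propto w_kE_k^r$. Therefore
\[
\log\frac{q(z)}{p(z)}=-(n-1)\log r+\sum_k\log\frac{U_k}{V_k},\qquad V_k=\frac{w_kE_k^r}{T},\qquad T=\sum_kw_kE_k^r.
\]
Taking expectations gives the following form of $\KL=\KL(q\|p)$, equivalent to the one in \cite{oh}:
\begin{equation}\label{eq:kl}
\KL=c(r)+J+nF(A,r),\qquad F(A,r)=\EE\log T,
\end{equation}
where $c(r)=-(n-1)\log r+n(\gamma r+\log n-H_{n-1})$. We write $K(r)$ for the value of $\KL$ at $A=0$. Since $K\ge0$ and $K(1)=0$, we also have $K'(1)=0$.

\subsection{Existing analytic bounds}
ReCAB follows from $F\le\log\EE T$:
\[
D_{ReCAB}=c(r)+J+n\log\Gamma(1+r).
\]
The tightness argument of \cite{oh} bounds its gap by $n(\log\Gamma(1+r)+\gamma r)$.\footnote{The last display of that argument prints $-\gamma r$. Subtracting the two estimates proved there gives $+\gamma r$.}

By data processing, $\KL$ is also at most the KLD between the laws of $(\log\alpha+g)/\lambda$ and $(\log a+g)/l$ \cite{maddison,paulus}. That divergence is $\sum_k[\gamma s-\log r-1-A_k+e^{A_k}\Gamma(1+r)]$. Rescaling $a$ leaves $p$ unchanged, and the best rescaling gives
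\begin{equation}\label{eq:dp}
D_{DP}=J+n\big(\log\Gamma(r)+\gamma s\big)=J+n\sum_{j=1}^\infty\varphi(s/j),
\end{equation}
where the second equality is the Weierstrass product for $\Gamma$.

\section{Analytic Bounds with Uniform Relative Error}\label{sec:body}

\subsection{Simplex bound}
\subsubsection{Derivation of the bound}
A relaxed sample is a function of $U$ alone, a viewpoint developed by Chow \cite{chow}. We therefore remove $\Sigma$ before applying Jensen's inequality. Since $F$ is concave and symmetric in $w$, we have $F(A,r)\le F(0,r)$. Hence
\begin{equation}\label{eq:split}
\KL\le J+K(r),\qquad K(r)=-(n-1)\log r+nsH_{n-1}+n\,\EE\log\sum_kU_k^r.
\end{equation}
For large $r$, the mean of $\sum_kU_k^r$ is dominated by rare events. As in the analysis of the random energy model \cite{derrida}, it helps to lower the exponent first. For $0<\rho\le r$ we have $\|U\|_r\le\|U\|_\rho$, so
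\[
\EE\log\sum_kU_k^r\le\frac r\rho\log\big(n\,\EE U_1^\rho\big),\qquad n\,\EE U_1^\rho=\prod_{j=2}^n\frac j{j+\rho-1}.
\]
Thus $K(r)\le K_\rho(r)$, where
\[
K_\rho(r)=-(n-1)\log r+nsH_{n-1}-\frac{nr}\rho\sum_{j=2}^n\log\Big(1+\frac{\rho-1}j\Big).
\]
At $\rho=r$ this becomes
\begin{equation}\label{eq:kbar}
\bar K(r):=K_r(r)=(n-1)\varphi(s)+n\sum_{j=2}^n\varphi(s/j).
\end{equation}
We define the simplex bound by
\begin{equation}\label{eq:ds}
D_S=J+\min\{\bar K(r),K_t(r)\},\qquad t=\min\{r,\log n\}.
\end{equation}

\begin{theorem}\label{thm:simplex}
For every $n\ge2$ and all logits and temperatures, $D_S<D_{ReCAB}$, $D_S\le D_{DP}$, and
\[
\KL\le D_S\le5\,\KL.
\]
On the range $l\le\lambda$, the factor $5$ can be replaced by $3/2$, and by no smaller number.
\end{theorem}

We have just shown $\KL\le D_S$. The two comparisons are proved next, and the factors are proved in Section~\ref{app:simplex}.

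\subsubsection{Comparison with existing bounds}
Independence of $U$ and $\Sigma$, together with Jensen's inequality, gives
\begin{equation}\label{eq:moment}
\log\EE U_1^\rho=\log\Gamma(1+\rho)-\log\EE\Sigma^\rho<\log\Gamma(1+\rho)-\rho\psi(n).
\end{equation}
Since $\bar K(r)=c(r)+n(r\psi(n)+\log\EE U_1^r)$, this proves $D_S<D_{ReCAB}$. Comparing Eq.~\eqref{eq:kbar} with Eq.~\eqref{eq:dp} term by term proves $D_S\le D_{DP}$.

The improvement can be arbitrarily large in ratio. At $q=p$, ReCAB equals $n(\log n-\psi(n))>1/2$, whereas $D_S=0$. As $r\to\infty$ with $n$ and $A$ fixed, both earlier bounds grow like $nr\log r$, whereas $\KL\le D_S=O(r)$.

All three bounds depend on $A$ only through $J$. This restriction forces a loss, as we prove in Section~\ref{app:limit}.

\begin{proposition}\label{prop:limit}
Let $B(n,r,J)$ be any function that bounds $\KL$ from above for all parameters. Take $r=1$ and $w=(\frac12,\frac1{2(n-1)},\dots,\frac1{2(n-1)})$. For all large $n$, we have $B\ge1.16\,\KL$ and $B-\KL\ge0.09\,n$.
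\end{proposition}

\subsection{Grid bound}
\subsubsection{Derivation of the bound}
To pass this barrier, we evaluate $F$ instead of bounding it by Jensen's inequality. Let $\xi'$ be an independent copy of $\xi$, and set
\[
M=\max_k\,(\log w_k+r\xi_k-\xi_k').
\]
Given $\xi$, the variable $M-\log T$ is standard Gumbel, so $\EE M=F+\gamma$. The distribution function of $M$ is $\prod_kC_\infty(y-\log w_k)$, where
\begin{equation}\label{eq:cinf}
C_\infty(y)=\PP(r\xi_1-\xi_1'\le y)=\EE\exp(-e^{r\xi_1-y})=1-\EE\exp(-e^{(y+\xi_1')/r}).
\end{equation}
We discretize the first expectation when $r$ is small and the second when $r$ is large. This keeps the integrand smooth at every temperature ratio.

Fix an integer $m\ge10$. For $|i|\le4m^2$ let $x_i=i/m$, and let $\beta_i$ be proportional to $f(x_i)$ with $\sum_i\beta_i=1$. Define
\begin{align*}
r\le2:&\quad C(y)=\sum_i\beta_i\exp(-e^{rx_i-y}),&&L=1,&&h=\frac1m,\\
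r>2:&\quad C(y)=1-\sum_i\beta_i\exp(-e^{(y+x_i)/r}),&&L=\lceil1+\log n\rceil,&&h=\frac r{mL}.
\end{align*}
With $N=12m^2L$, our approximation of $F$ is
\begin{equation}\label{eq:fm}
F_m(A,r)=\big(N+\tfrac12\big)h-\gamma-h\sum_{|j|\le N}\prod_{k=1}^nC(jh-\log w_k).
\end{equation}

A small additive error does not give a small relative error, because the KLD vanishes quadratically at $q=p$. We therefore subtract the tangent at that point. Put
\[
Q=J+(n-1)\varphi(s),\qquad\sigma=\max\{1,r\},\qquad\eps_m=3\cdot10^5\,n^3m^3e^{-4m}.
\]
From Eq.~\eqref{eq:kl} and $K(1)=K'(1)=0$,
\begin{equation}\label{eq:tangent}
\KL=Q+n\big[F(A,r)-F(0,1)-s\,\partial_rF(0,1)\big].
\end{equation}
The grid bound replaces $F$ by $F_m$ and adds a margin that also vanishes at $q=p$:
\begin{equation}\label{eq:dm}
D_m=Q+n\big[F_m(A,r)-F_m(0,1)-s\,\partial_rF_m(0,1)\big]+\frac{\eps_m}6\cdot\frac{\sigma Q}{\sigma+Q}.
\end{equation}
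Here $\partial_rF_m(0,1)$ is the finite sum obtained by differentiating Eq.~\eqref{eq:fm} term by term.

\begin{theorem}\label{thm:grid}
For all $n\ge2$, $m\ge10$, and all logits and temperatures,
\[
0\le D_m-\KL\le\eps_m\min\{\KL,\sigma\},\qquad\|\nabla_AD_m-\nabla_A\KL\|_\infty\le\eps_m\sigma.
\]
In particular, for $0<\eps\le1/2$, a choice $m=O(\log(n/\eps))$ gives
\[
\KL\le D_m\le(1+\eps)\KL
\]
using $O(n\log^5(n/\eps))$ arithmetic operations, exponentials and logarithms. The implied constants are absolute.
\end{theorem}

The proof is in Section~\ref{app:grid}.

\subsubsection{Comparison with existing approaches}
The identity $\EE M=F+\gamma$ is the Gumbel-max representation of a log-partition function \cite{hazan}. After a change of variable, it is the integral representation of the expected logarithm of a sum studied by Merhav and Sason \cite{merhav}. Exponential convergence of the trapezoidal rule is classical \cite{trefethen}. Theorem~\ref{thm:grid} builds on these tools to obtain a one-sided bound with relative error, using a number of terms that stays fixed as $q\to p$, as $r\to0$ or $r\to\infty$, and as the logits diverge.

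Jensen's inequality can also be refined with higher moments, as in Mazur et al.\ \cite{mazur}. Their upper bounds on $\EE\log T$ average the odd-order Taylor polynomials of the logarithm at $\EE T$. Since $\PP(T>2\EE T)>0$, those bounds diverge here as the order grows.

\subsection{Training objective}
Let $D$ be $D_S$, $D_m$, or their minimum. Then
\[
\EE_q[\log p_\theta(x|z)]-D\le\mathcal L_{ELBo}\le\log p_\theta(x),
\]
so $D$ can replace ReCAB in the objective of \cite{oh}. At fixed temperatures, $D_S$ differs from ReCAB by a constant. It then tightens the value of the objective without changing its gradient. The bound $D_m$ corrects the gradient as well.

\section{Exact Examples}\label{sec:ex}
For $r=1$ and distinct $w_k$, the classical density of a sum of exponential variables gives
\[
F(A,1)=-\gamma+\sum_k\frac{w_k^{n-1}\log w_k}{\prod_{j\ne k}(w_k-w_j)}.
\]
For $n=2$ and $d=A_1-A_2$, this yields $\KL=d\coth(d/2)-2$, while $J=2\log\cosh(d/2)$. Also for $n=2$, direct integration in Eq.~\eqref{eq:split} gives $K(2)=\pi-2-\log2$ and $K(1/2)=\pi/2-2+\log2$. Table~\ref{tab:ex} compares the bounds at these points.

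\begin{table}[h]
\centering
\caption{The exact KLD and three closed-form upper bounds for $n=2$.}\label{tab:ex}
\vspace{4pt}
\begin{tabular}{cccccc}
\toprule
$r$&$d$&$\KL$&$D_S$&$D_{DP}$&$D_{ReCAB}$\\
\midrule
$1$&$0$&0&0&0&0.541\\
$1$&$2$&0.626&0.868&0.868&1.408\\
$1/2$&$0$&0.264&0.269&0.568&0.415\\
$2$&$0$&0.448&0.496&1.154&2.388\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
We have bounded the KLD between relaxed categorical distributions within a universal factor by an elementary formula, and within any factor $1+\eps$ by an explicit sum of nearly linear size. Both results cover all logits and temperatures. We do not claim that the factor $5$ is optimal. The grids were chosen to keep the proof short and are large: for $n=m=10$ and $r\le2$, the relative error is certified to be below $2\cdot10^{-6}$, at about two million terms per category. We have not tested either bound in training.

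\begin{thebibliography}{99}\small
\bibitem{jang} E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-softmax. \emph{ICLR}, 2017.
\bibitem{maddison} C. J. Maddison, A. Mnih, and Y. W. Teh. The Concrete distribution: A continuous relaxation of discrete random variables. \emph{ICLR}, 2017.
\bibitem{dupont} E. Dupont. Learning disentangled joint continuous and discrete representations. \emph{NeurIPS}, 2018.
\bibitem{oh} S. Oh, S. Um, and H.-G. Kang. ReCAB-VAE: Gumbel-softmax variational inference based on analytic divergence. arXiv:2205.04104, 2022.
\bibitem{paulus} M. B. Paulus, D. Choi, D. Tarlow, A. Krause, and C. J. Maddison. Gradient estimation with stochastic softmax tricks. \emph{NeurIPS}, 2020.
\bibitem{chow} D. D. K. Chow. Properties of the Concrete distribution. arXiv:2211.01306, 2022.
\bibitem{derrida} B. Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24:2613--2626, 1981.
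\bibitem{hazan} T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. \emph{ICML}, 2012.
\bibitem{merhav} N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. \emph{Entropy}, 22(1):51, 2020.
\bibitem{trefethen} L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56(3):385--458, 2014.
\bibitem{mazur} M. Mazur, T. Dziarmaga, P. Ko\'scielniak, and \L. Struski. Tight bounds for Jensen's gap with applications to variational inference. arXiv:2502.03988, 2025.
\bibitem{popoviciu} T. Popoviciu. Sur certaines in\'egalit\'es qui caract\'erisent les fonctions convexes. \emph{An. \c{S}tiin\c{t}. Univ. Al. I. Cuza Ia\c{s}i}, 11B:155--164, 1965.
\bibitem{bencze} M. Bencze and F. Popovici. A simple proof of Popoviciu's inequality. \emph{Rev. Anal. Num\'er. Th\'eor. Approx.}, 37(2):127--132, 2008.
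\bibitem{yellott} J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psychol.}, 15:109--144, 1977.
\bibitem{renyi} A. R\'enyi. On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.}, 4:191--231, 1953.
\end{thebibliography}

\newpage
\appendix
\renewcommand{\theequation}{s.\arabic{equation}}
\setcounter{equation}{0}
\section*{Supplementary Material}

\section{Tightness of the Simplex Bound}\label{app:simplex}
We compare the logit term and the temperature term of $D_S$ with the KLD separately. Up to a function of $r$ alone, Eq.~\eqref{eq:kl} equals
\begin{equation}\label{eq:lse}
n\,\EE\LSE(A+r\xi)-\sum_kA_k.
\end{equation}
This is convex and symmetric in $A$, and it is unchanged by adding a constant to all $A_k$. It is therefore smallest at $A=0$. Differentiating twice in $r$ at $A=0$ gives
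\begin{equation}\label{eq:hess}
K''(r)=\frac{n-1}{r^2}+nP,\qquad P=\binom n2\EE\big[V_1V_2(\xi_1-\xi_2)^2\big]\ge0.
\end{equation}
Together with $K(1)=K'(1)=0$, these facts give
\begin{equation}\label{eq:basic}
\KL\ge K(r)\ge(n-1)\varphi(s).
\end{equation}

\subsection{The logit term}
\begin{lemma}\label{lem:rank}
For every $r>0$, $\KL\ge J/2$.
\end{lemma}
\begin{proof}
Let $S_j$ be a uniformly random $j$-element subset of $\{1,\dots,n\}$, and let $\bar w_{S_j}$ be the mean of $w$ over it. Popoviciu's inequality \cite{popoviciu,bencze} states that, for convex $\phi$ and $1\le j\le n$,
\[
\EE\,\phi(\bar w_{S_j})\le\frac{n-j}{n-1}\cdot\frac1n\sum_k\phi(w_k)+\frac{j-1}{n-1}\,\phi\Big(\frac1n\sum_kw_k\Big).
\]
The cases $j=1$ and $j=n$ are identities.

Map $z$ to the ranking of the numbers $\lambda\log z_k-\log\alpha_k$. Under $q$ this is the ranking of the $g_k$, which is uniform. Under $p$ it is the ranking of the $A_k+g_k$. The latter has the Plackett--Luce law, in which items are drawn without replacement with probabilities proportional to $w$ \cite{yellott}. In a uniform ranking, the last $j$ items are distributed as $S_j$. Data processing, followed by Popoviciu's inequality with $\phi=-\log$, gives
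\[
\KL\ge\sum_{j=1}^n\Big(\EE\log\bar w_{S_j}-\frac1n\sum_k\log w_k\Big)\ge\sum_{j=1}^n\frac{j-1}{n-1}\cdot\frac Jn=\frac J2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:twothirds}
For $r\le1$, $\KL\ge K(r)+\frac23J$.
\end{lemma}
\begin{proof}
\emph{Equal temperatures.} Let $r=1$. Writing $1/T=\int_0^\infty e^{-xT}dx$, we obtain
\[
\EE V_i-\EE V_k=(w_i-w_k)I_{ik},\qquad I_{ik}=\int_0^\infty\frac{\prod_j(1+xw_j)^{-1}}{(1+xw_i)(1+xw_k)}\,dx
\]
for $i\ne k$. Put $b=(w_i+w_k)/2\le1/2$, and let $W$ be a gamma variable of shape $4$. Using $(1+xw_i)(1+xw_k)\le(1+bx)^2$ and $1+xw_j\le e^{xw_j}$,
\[
I_{ik}\ge\int_0^\infty(1+bx)^{-4}e^{-(1-2b)x}dx=\EE\frac1{1-2b+bW}.
\]
The right side is convex in $b\in[0,1/2]$. Since $\EE W^{-1}=1/3$ and $\EE W^{-2}=1/6$, its value at $b=1/2$ is $2/3$, and its derivative there is $-4\EE[(W-2)/W^2]=0$. Hence $I_{ik}\ge2/3$.

Now replace $A$ by $\theta A$, $0\le\theta\le1$. With $w$ and $I_{ik}$ evaluated at $\theta A$, Eq.~\eqref{eq:lse} gives
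\[
\frac{d\KL}{d\theta}=\sum_{i<k}(A_i-A_k)(w_i-w_k)I_{ik},\qquad\frac{dJ}{d\theta}=\sum_{i<k}(A_i-A_k)(w_i-w_k).
\]
Every summand is nonnegative, so integration proves the claim for $r=1$.

\emph{Monotonicity in $r$.} It remains to show that $\KL-K(r)$ is nonincreasing in $r$ for fixed $A$. Put $Y_k=r\xi_k-\xi_k'$ and $\chi(y)=\EE[\xi_1\mid Y_1=y]$. The conditional density of $\xi_1$ is proportional to $f(x)\exp(rx-e^{rx-y})$. Thus
\[
\chi'(y)=\operatorname{Cov}(\xi_1,e^{r\xi_1-y}\mid Y_1=y)\ge0.
\]
Let $I$ be the index maximizing $A_k+Y_k$. The Gumbel-max identity gives $\PP(I=k\mid\xi)=V_k$, so
\[
\partial_r\EE\LSE(A+r\xi)=\EE\,\xi_I=\EE\,\chi(Y_I)\le\EE\,\chi(\max_kY_k).
\]
Equality holds at $A=0$. By Eq.~\eqref{eq:lse}, $\partial_r\KL\le K'(r)$.
\end{proof}

\subsection{The temperature term}
\begin{lemma}\label{lem:small}
For $r\le1$, $\bar K(r)\le\frac32K(r)$.
\end{lemma}
\begin{proof}
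Both functions vanish with their first derivatives at $r=1$, so it suffices to prove $\bar K''\le\frac32K''$ on $(0,1]$. We have
\[
\bar K''=\frac{n-1}{r^2}+n\bar P,\qquad\bar P=\sum_{j=2}^n(j+s)^{-2}\le\psi'(1+r).
\]
Since $j+s\ge jr$, the case $n=2$ follows from $n\bar P\le1/(2r^2)$ and Eq.~\eqref{eq:hess}. In general, $j^{-2}\le(j-\frac12)^{-1}-(j+\frac12)^{-1}$ gives $n\bar P\le\frac23(n-1)/r^2$.

Let $n\ge3$ and $\mu=\Gamma(1+r)>4/5$. Tilt the law of $E$ by $E_1^rE_2^r(\xi_1-\xi_2)^2$, whose mean is $2\mu^2\psi'(1+r)$, and write $\EE^*$ for the tilted expectation. The tilt is homogeneous of degree $2r$ in $(E_1,E_2)$, so $E_1+E_2$ becomes a gamma variable of shape $2+2r$. By concavity of $x^r$,
\[
\EE^*\sum_kE_k^r\le2(1+r)^r+(n-2)\mu\le(n+3)\mu.
\]
Jensen's inequality now gives
\[
P=n(n-1)\mu^2\psi'(1+r)\,\EE^*\Big(\sum_kE_k^r\Big)^{-2}\ge\frac{n(n-1)}{(n+3)^2}\,\psi'(1+r)\ge\frac{\bar P}6.
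\]
Hence $\frac32K''-\bar K''\ge\frac{n-1}{2r^2}-\frac34n\bar P\ge0$.
\end{proof}

\begin{lemma}\label{lem:large}
For $r\ge1$, $\min\{\bar K(r),K_t(r)\}\le3K(r)$.
\end{lemma}
\begin{proof}
\emph{First case: $n\le8$ or $r\le8$.} From Eq.~\eqref{eq:kbar},
\[
\bar K'(r)=\varphi'(s)\Big(n-1+n\sum_{j=2}^n\frac r{j(j+s)}\Big).
\]
For $n\le8$, the sum is at most $H_n-1\le2(1-1/n)$. If $r\le8$, each term with $j\ge9$ is at most $\frac8{j(j+7)}\le\frac2{j-1}-\frac2j$, so the bound $2(1-1/n)$ extends to all $n$. Integrating from $1$ to $r$ and using Eq.~\eqref{eq:basic} gives $\bar K\le3(n-1)\varphi(s)\le3K$.

\emph{Second case: $n\ge9$ and $r>8$.} Here $t>2$, and $\nu=\lfloor e^t\rfloor$ satisfies $9\le\nu\le n$. The sequence $H_\nu-\log(\nu+1)$ increases and exceeds $1/2$ at $\nu=9$. Hence $H_\nu\ge t+\frac12$.

The maximum of $E_1,\dots,E_\nu$ has the law of $\sum_{j\le\nu}E_j/j$ \cite{renyi}. By concavity, its expected logarithm is at least $\log H_\nu-\gamma$. The mean of all $n$ numbers $E_k^r$ is the average of their means over $\nu$-element subsets. Using concavity again,
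\[
\EE\log\sum_{k\le n}E_k^r\ge\log\frac n\nu+\EE\log\sum_{k\le\nu}E_k^r\ge\log n-t+r\big(\log(t+\tfrac12)-\gamma\big).
\]
On the other hand, Eqs.~\eqref{eq:split} and \eqref{eq:moment} give
\[
\frac{K_t-K}n\le\frac rt\big(\log n+\log\Gamma(1+t)\big)-\EE\log\sum_{k\le n}E_k^r.
\]
For both possible values of $t$, we have $\frac rt\log n-\log n+t=r$. For $t\ge2$, Stirling's bound gives $\log\Gamma(1+t)\le(t+\frac12)\log t-t+1$, and also $\log(1+\frac1{2t})\ge0.4/t$. Therefore
\[
\frac{K_t-K}{nr}\le\gamma+1+\frac{\log\Gamma(1+t)}t-\log(t+\tfrac12)\le\gamma+\frac{0.6}t+\frac{\log t}{2t}<1.07.
\]
Since $\varphi(r-1)/r$ increases for $r\ge1$, Eq.~\eqref{eq:basic} gives $K\ge\frac89\cdot\frac{7-\log8}8\,nr>0.54\,nr$. Thus $K_t-K\le2K$.
\end{proof}

\paragraph{Resulting factors.}
For $r\le1$, Lemmas~\ref{lem:twothirds} and \ref{lem:small} give $D_S\le J+\frac32K\le\frac32\KL$. For $r\ge1$, Lemmas~\ref{lem:rank} and \ref{lem:large} and Eq.~\eqref{eq:basic} give $D_S\le J+3K\le5\KL$. For $n=2$, $r=1$ and $d\to0$, the formulas of Section~\ref{sec:ex} give $D_S\sim d^2/4$ and $\KL\sim d^2/6$. The factor $3/2$ is therefore sharp, which completes the proof of Theorem~\ref{thm:simplex}. \qed

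\section{Tightness of the Grid Bound}\label{app:grid}
We use the following estimate for the trapezoidal rule \cite[Theorem 5.1]{trefethen}. Let $\phi$ be analytic in the strip $|\im\zeta|<\tau$ and tend to zero uniformly as $|\zeta|\to\infty$ in the strip. If $\int|\phi(x+iy)|\,dx\le B$ for all $|y|<\tau$, then for every $h>0$,
\begin{equation}\label{eq:trap}
\Big|h\sum_{j\in\mathbb Z}\phi(jh)-\int_{\mathbb R}\phi\Big|\le\frac{2B}{e^{2\pi\tau/h}-1}.
\end{equation}

\subsection{Discretization of the noise}
Let $\tilde\xi_1,\dots,\tilde\xi_n$ be independent, each taking the value $x_i$ with probability $\beta_i$.

\begin{lemma}\label{lem:noise}
If $b$ is analytic for $|\im\zeta|<\pi/4$ and $|b(x+iy)|\le B(1+|x|)^2$ there, then
\[
|\EE b(\tilde\xi_1)-\EE b(\xi_1)|\le90Bm^2e^{-4m}.
\]
\end{lemma}
\begin{proof}
In the strip, $|f(x+iy)|\le\sqrt2f(x-\log\sqrt2)$. Also $\EE(\xi_1+\log\sqrt2)^2<2$. The integral of $|fb|$ along any horizontal line of the strip is thus at most $\sqrt2(1+\sqrt2)^2B<9B$. By Eq.~\eqref{eq:trap}, the infinite sum with step $1/m$ differs from $\EE b(\xi_1)$ by at most $Be^{-4m}$. The nodes beyond $\pm4m$ contribute at most
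\[
2B\int_{4m}^\infty(1+x)^2e^{-x}dx=2B(16m^2+16m+5)e^{-4m}.
\]
With $Z=\frac1m\sum_{|i|\le4m^2}f(x_i)$, we obtain $|Z\,\EE b(\tilde\xi_1)-\EE b(\xi_1)|\le36Bm^2e^{-4m}$.

For $b=1$, the omitted nodes contribute at most $2e^{-4m}$, so $|Z-1|\le3e^{-4m}$. Removing the factor $Z$ therefore costs at most $3B(1+4m)^2e^{-4m}\le51Bm^2e^{-4m}$.
\end{proof}

Since $\EE\xi_1^2=\gamma^2+\pi^2/6<1.98$, the lemma also gives $\EE\tilde\xi_1^2<2$.

\subsection{Additive error}
Put $\Delta=F_m-F$ and $\delta=2500\,n^2m^3e^{-4m}$, so that $\eps_m=120n\delta$.

\begin{lemma}\label{lem:add}
\textup{(i)} For $r\le2$, the function $\Delta$ and its first two derivatives along any direction in $(A,r)$ of sup-norm at most $1$ are bounded by $\delta$ in absolute value.

\textup{(ii)} For $r>2$, we have $|\Delta|\le r\delta$ and $\|\nabla_A\Delta\|_\infty\le r\delta$.
\end{lemma}

Both parts interpret the sum in Eq.~\eqref{eq:fm} as rounding. Define
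\[
R(y)=(N+\tfrac12)h-h\sum_{|j|\le N}\mathbf 1\{y\le jh\},\qquad R_\infty(y)=h\lceil y/h\rceil-\frac h2.
\]
The function $R$ is $R_\infty$ clipped at $\pm(N+\frac12)h$, so $|R(y)-R_\infty(y)|\le(|y|-Nh)_+$. For $y\notin h\mathbb Z$,
\begin{equation}\label{eq:saw}
R_\infty(y)-y=h\sum_{j\ge1}\frac{\sin(2\pi jy/h)}{\pi j}.
\end{equation}
The partial sums are uniformly bounded, so the series may be integrated term by term against any density.

\paragraph{First part: $r\le2$.}
Let $\Lambda(x)=\log\sum_kw_ke^{rx_k}$ for $x\in\mathbb R^n$, and let $\eta(u)=\EE R(u+g_1)-u-\gamma$. Write $G(y)=\exp(-e^{-y})$. Since $\prod_kC(y-\log w_k)=\EE\,G(y-\Lambda(\tilde\xi))$, we have
\begin{equation}\label{eq:twoerr}
\Delta=\big[\EE\Lambda(\tilde\xi)-\EE\Lambda(\xi)\big]+\EE\,\eta(\Lambda(\tilde\xi)).
\end{equation}
Let dots denote derivatives along a direction $(\dot A,\dot r)$ of sup-norm at most $1$. With $b_k=\dot A_k+\dot rx_k$ and $V_k=w_ke^{rx_k-\Lambda}$,
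\[
\dot\Lambda=\sum_kV_kb_k-\sum_kw_k\dot A_k,\qquad\ddot\Lambda=\sum_kV_kb_k^2-\Big(\sum_kV_kb_k\Big)^2-\operatorname{Var}_w(\dot A).
\]
Allow one coordinate of $x$ to range over the strip $|\im\zeta|<\pi/4$. As $r\le2$, the numbers $w_ke^{rx_k}$ lie in the right half-plane and in a sector of opening less than $\pi/2$. Hence $\Lambda$ is analytic in that coordinate and $\sum_k|V_k|\le\sqrt2$. With $X=1+\max_k|x_k|$, it follows that
\begin{equation}\label{eq:lam}
|\Lambda|\le2X,\qquad|\dot\Lambda|\le3X,\qquad|\ddot\Lambda|\le5X^2.
\end{equation}
These bounds also justify differentiating under the expectations.

For the bracket in Eq.~\eqref{eq:twoerr}, replace $\xi_k$ by $\tilde\xi_k$ one coordinate at a time. Conditionally on the other coordinates, Lemma~\ref{lem:noise} applies to each of $\Lambda,\dot\Lambda,\ddot\Lambda$ with $B=5(2+\max_{i\ne k}|x_i|)^2$. Every coordinate has second moment below $2$, so $\EE B\le5(8+4(n-1))\le30n$. The bracket and its first two derivatives are thus at most $2700n^2m^2e^{-4m}$ in absolute value.

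For the last term, put $\omega_j=2\pi jm$. Eq.~\eqref{eq:saw} gives
\[
\eta(u)=\sum_{j\ge1}\frac h{\pi j}\im\big[e^{i\omega_ju}\Gamma(1-i\omega_j)\big]+h\sum_{j<-N}G(jh-u)-h\sum_{j>N}\big(1-G(jh-u)\big).
\]
The identity $|\Gamma(1-i\omega)|^2=\pi\omega/\sinh(\pi\omega)$ implies $\omega^2|\Gamma(1-i\omega)|\le e^{-\omega}$ for $\omega\ge60$. The first series and its first two derivatives are therefore bounded by $e^{-4m}$.

For $|y|\ge40$, each of $|G(y)-\mathbf 1\{y>0\}|$, $|G'(y)|$ and $|G''(y)|$ is at most $e^{-|y|}$. Since $Nh=12m$, the other two series each contribute at most $e^{-4m}$ when $|u|\le8m$. Thus $|\eta|,|\eta'|,|\eta''|\le3e^{-4m}$ on that interval.

We always have $|\Lambda(\tilde\xi)|\le8m$. By Eq.~\eqref{eq:lam} and the chain rule, the last term of Eq.~\eqref{eq:twoerr} and its first two derivatives are bounded by $42(1+4m)^2e^{-4m}$. The two contributions add up to less than $\delta$, which proves (i).

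\paragraph{Second part: $r>2$.}
Regard $v_k=\log w_k$ as free variables, and put
\[
p_k(y)=C_\infty'(y-v_k)\prod_{i\ne k}C_\infty(y-v_i).
\]
The density of $M$ is $\sum_kp_k$, and $\partial\EE M/\partial v_k=\int p_k$. If $C$ were replaced by $C_\infty$ in Eq.~\eqref{eq:fm}, its value would be $\EE R(M)-\gamma$ and its derivative in $v_k$ would be $h\sum_{|j|\le N}p_k(jh)$. We first bound the errors of these two quantities.

For $u>0$ and $|\theta|\le1/L$, we claim that
\[
|1-\exp(-ue^{i\theta})|\le1+1/n.
\]
If $u|\sin\theta|\le\pi/3$, the exponential has modulus at most $1$ and argument in $[-\pi/3,\pi/3]$, so the left side is at most $1$. Otherwise $u\cos\theta\ge\cot|\theta|\ge L-1\ge\log n$, and the exponential has modulus at most $1/n$. This proves the claim.

We also have $\int|f(x+i\theta)|\,dx=1/\cos\theta$ and $L\ge2$. By the last expression in Eq.~\eqref{eq:cinf}, $p_k$ is analytic for $|\im\zeta|<r/L$, and its absolute integral along each horizontal line is at most $e/\cos(1/2)<4$. It tends to zero uniformly in the strip by dominated convergence. Shifting the contour gives $|\EE e^{2\pi ijM/h}|\le4ne^{-2\pi jm}$ for $j\ge1$. Eqs.~\eqref{eq:saw} and \eqref{eq:trap} now yield
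\[
|\EE R_\infty(M)-\EE M|\le nre^{-6m},\qquad\Big|h\sum_{j\in\mathbb Z}p_k(jh)-\int p_k\Big|\le e^{-6m}.
\]

For the truncation, recall that $M$ is $\log T$ plus an independent Gumbel variable. Moreover, $|\log T|\le r\max_k|\xi_k|$ and $\PP(|\xi_1|>y)\le2e^{-y}$. Splitting on the event $|\log T|>y/2$ shows that both $\PP(|M|>y)$ and the density of $M$ at $\pm y$ are at most $3ne^{-y/(2r)}$ for $y\ge0$. Since $Nh=12mr$,
\[
\EE(|M|-Nh)_+\le6nre^{-6m},\qquad h\sum_{|j|>N}p_k(jh)\le12nre^{-6m}.
\]
Each of the two errors is therefore at most $13nre^{-6m}$.

Finally, the functions $\exp(-e^{(y+\zeta)/r})$ and $f((y+\zeta)/r)/r$ have modulus at most $1$ for real $y$ and $|\im\zeta|<\pi/4$. By Lemma~\ref{lem:noise}, $|C-C_\infty|$ and $|C'-C_\infty'|$ are at most $90m^2e^{-4m}$ on the real line. All four functions take values in $[0,1]$, so each product of $n$ factors changes by at most $90nm^2e^{-4m}$. As $(2N+1)h\le25mr$, the total error in the value, and in each $v_k$-derivative, is at most
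\[
2250\,nrm^3e^{-4m}+13nre^{-6m}\le r\delta/n.
\]
Since $\sum_i|\partial v_i/\partial A_k|\le n$, part (ii) follows. \qed

\subsection{Relative error}
By Eq.~\eqref{eq:tangent},
\begin{equation}\label{eq:gap}
D_m-\KL=\mathcal E+20n\delta\,\frac{\sigma Q}{\sigma+Q},\qquad\mathcal E=n\big[\Delta(A,r)-\Delta(0,1)-s\,\partial_r\Delta(0,1)\big].
\end{equation}
Lemma~\ref{lem:add} gives $|\mathcal E|\le3n\delta$ for $r\le2$ and $|\mathcal E|\le2nr\delta$ for $r>2$. We claim that also $|\mathcal E|\le14n\delta Q$.

For $r>2$, the claim follows from $Q\ge\varphi(s)\ge0.15\,r$. For $r\le2$ and $Q\ge1/3$, it is immediate.

Suppose that $r\le2$ and $Q<1/3$. Shift $A$ so that $A_k=\log(nw_k)$, and hence $J=\sum_k(e^{A_k}-1-A_k)$. The function $e^y-1-y$ exceeds $1/3$ for $y\le-1$ and is at least $y^2/3$ for $y\ge-1$. Also $\varphi(s)\ge s^2/4$ for $-1<s\le1$. Thus $\|(A,s)\|_\infty^2\le4Q$. Symmetry and shift invariance give $\nabla_A\Delta(0,1)=0$. Taylor's theorem and Lemma~\ref{lem:add}(i) then give $|\mathcal E|\le2n\delta Q$, which proves the claim.

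\paragraph{Resulting bound.}
We have shown that
\[
|\mathcal E|\le n\delta\min\{14Q,3\sigma\}\le17n\delta\,\frac{\sigma Q}{\sigma+Q}.
\]
By Eq.~\eqref{eq:gap}, $0\le D_m-\KL\le\frac13\eps_m\min\{Q,\sigma\}$. Lemma~\ref{lem:rank} and Eq.~\eqref{eq:basic} give $Q\le3\KL$, and the first assertion of Theorem~\ref{thm:grid} follows.

For the gradient, the inequality $|x|\le1+2\varphi(x)$ gives $|\partial Q/\partial A_k|=|nw_k-1|\le2(\sigma+Q)$. Differentiating Eq.~\eqref{eq:gap} and using Lemma~\ref{lem:add},
\[
\|\nabla_A(D_m-\KL)\|_\infty\le n\sigma\delta+20n\delta\,\frac{2\sigma^2}{\sigma+Q}\le\eps_m\sigma.
\]
Evaluating Eq.~\eqref{eq:fm} takes $O(nm^2N)=O(nm^4\log n)$ operations, and the other terms of Eq.~\eqref{eq:dm} cost no more. Finally, $\eps_m\le\eps$ for some $m=O(\log(n/\eps))$. This completes the proof of Theorem~\ref{thm:grid}. \qed

\section{Limit of Log-Softmax Bounds}\label{app:limit}
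We prove Proposition~\ref{prop:limit}. For the stated $w$, we have $J/n\to\log2$, while $c(1)/n=\log n-\psi(n)\to0$. By the law of large numbers, $T\to(E_1+1)/2$. The bounds $\log(E_1/2)\le\log T\le T$ and $\EE T^2\le2$ give uniform integrability. Hence Eq.~\eqref{eq:kl} yields
\[
\KL/n\to\EE\log(1+E_1)=0.5963\ldots
\]

Next let $w'$ have $\lfloor n/2\rfloor$ coordinates equal to $b/n$, with the remaining mass spread equally over the others. As $b$ decreases from $1$ to $0$, the corresponding value of $J$ runs continuously from $0$ to $\infty$. Choose $b$ so that $w'$ and $w$ have the same $J$.

For $w'$, the variable $T$ is a convex combination of two sample means, each of at least $\lfloor n/2\rfloor$ exponential variables. A mean of $k$ such variables has expected logarithm $\psi(k)-\log k\ge-1/k$. By concavity, $F\ge-1/\lfloor n/2\rfloor$ at $w'$. The number $B(n,1,J)$ must bound the KLD at $w'$ as well, so $\liminf B/n\ge\log2=0.6931\ldots$. Comparing the two limits proves both assertions. \qed

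\end{document}
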